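# A SHORT CONVERGENCE PROOF FOR GREEDY UNMIXING FROM NONLINEAR COMPRESSIVE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the convergence theorem of Tran, Rangamani, Chin and Tran for *Unmixing Matching Pursuit* (UnmixMP). The theorem is false as stated, even without noise. We prove two corrected versions. The first keeps the algorithm: under restricted convexity and smoothness of higher order, and with orthonormal dictionaries, UnmixMP reaches the noise level in $\lceil 4\kappa r\rceil$ iterations. Here $r$ is the total sparsity and $\kappa$ is the restricted condition number. The proof consists of two inequalities and one integral. It also simplifies the known analyses of orthogonal matching pursuit and removes a logarithmic factor from Zhang's bound. The second version keeps the original hypotheses and attains the claimed rate by changing the selection step.

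***Index Terms*—** Unmixing, orthogonal matching pursuit, restricted strong convexity, nonlinear measurements

## 1. INTRODUCTION

Unmixing asks for two structured signals when only their sum is measured. In the model of [1, 2], the signals $u^\circ,v^\circ\in\mathbb R^N$ are combinations of $k\ge1$ and $s\ge1$ atoms from known dictionaries $\Phi$ and $\Psi$. One observes

$$y=h(A(u^\circ+v^\circ))+e. \tag{1}$$

The matrix $A\in\mathbb R^{m\times N}$ is fixed, the smooth increasing function $h$ acts entrywise, and $e\sim\mathcal N(0,\sigma^2I)$.

UnmixMP [1] adds one atom from each dictionary per iteration and then refits. Theorem 1 of [1] asserts that its error decays geometrically, at a rate independent of $k$ and $s$. **That statement is false, so it cannot be proved at full strength.** After two iterations the algorithm holds at most two atoms of $\Phi$, and these cannot approximate a signal spread evenly over many orthonormal atoms.

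**Our contributions:** We give two repairs, each with a complete proof.

- Theorem 1 concerns the unchanged algorithm and allows any condition number. It gives geometric decay at a rate depending on $r=k+s$, and recovery after $O(\kappa r)$ iterations. It assumes well-conditioned dictionaries, and regularity at the sparsity that the iterates reach.
- Theorem 2 keeps the hypotheses of [1], including arbitrary dictionaries, and slightly improves the claimed rate. Its algorithm selects $k+s$ atoms at once and uses a step size.

In both cases the noise term has a logarithmic factor absent from [1], and it depends on the scale of $A$. Section 4 shows that UnmixMP needs the slower rate, a stronger regularity hypothesis, a dictionary condition and the logarithm.

**Related Work:** With one dictionary, UnmixMP is orthogonal matching pursuit (OMP) for a general loss. The result closest to Theorem 1 is due to Zhang [3], who proved recovery in $O(k\kappa\log(20\kappa))$ iterations and conjectured that the logarithm is necessary. His proof sorts the coefficients into dyadic blocks and uses two inductions. The simplest earlier proof we know is that of Cohen, Dahmen and DeVore [4]. It treats the squared loss, and it advances through successive sparsity levels with a case analysis. For the squared loss and a small isometry constant, Wang and Shim [5] obtain $\lceil 2.8k\rceil$ iterations, a better constant than ours. Axiotis and Sviridenko [6] reach sparsity $O(\kappa k)$ for general losses with a different algorithm.

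Our one-step estimates and the geometric decay come from Shalev-Shwartz, Srebro and Zhang [7]; see also [3, Lemmas A.2 and A.3]. The step we believe to be new is to keep the convexity estimate coefficient by coefficient and integrate it over a threshold. This replaces the sorting, the blocks and the inductions.

Theorem 2 adapts known ideas. Its algorithm is hard thresholding pursuit [8, 9], and its proof follows the majorization argument of [10, 11]. The rate claimed in [1] appears, with an extra factor of 2, in the analysis of GradMP [12], which selects $2k$ atoms per iteration.

**Notation:** Atoms have unit norm, and the two dictionaries have $n$ atoms in total. For $w=(u,v)$ put

$$\|w\|^2=\|u\|_2^2+\|v\|_2^2,\qquad \|w\|_+=\|u\|_2+\|v\|_2,$$

so that $\|w\|\le\|w\|_+\le\sqrt2\|w\|$. We identify the atoms with the pairs $(\phi_i,0)$ and $(0,\psi_j)$. The set $\mathcal S_{p,q}$ consists of the combinations of at most $p$ atoms of $\Phi$ and at most $q$ atoms of $\Psi$. We write $\mathcal P$ for orthogonal projection and $(x)_+=\max(x,0)$.

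## 2. THE UNMIXMP ALGORITHM

Let $a_j^T$ be the rows of $A$, and let $\Gamma$ be any antiderivative of $h$. The estimation problem of [1, 2] is

$$\min_{w\in\mathcal S_{k,s}} f(w),\qquad f(u,v)=\frac1m\sum_{j=1}^m\Big[\Gamma\big(a_j^T(u+v)\big)-y_j\,a_j^T(u+v)\Big]. \tag{2}$$

Its gradient is $\nabla f(w)=(g,g)$, where $g=\frac1mA^T\big(h(A(u+v))-y\big)$.

**Algorithm 1** (UnmixMP [1]). Start from $w^0=0$ and $\Omega_u=\Omega_v=\emptyset$. For $t=0,1,\dots$:

1. Compute $g$ at $w^t$.
2. Add to $\Omega_u$ an index maximizing $|\langle g,\phi_i\rangle|$, and add to $\Omega_v$ an index maximizing $|\langle g,\psi_j\rangle|$.
3. Let $w^{t+1}$ minimize $f$ over $V_{t+1}=\operatorname{span}(\Phi_{\Omega_u})\times\operatorname{span}(\Psi_{\Omega_v})$.

**Algorithm 2** (Block selection). Given the smoothness constant $b$ defined below, replace Step 2 by

$$\Omega_u\in\operatorname*{argmax}_{|\Omega|\le k}\big\|\mathcal P_{\Phi_\Omega}\big(u^t-\tfrac{g}{2b}\big)\big\|_2,\qquad \Omega_v\in\operatorname*{argmax}_{|\Omega|\le s}\big\|\mathcal P_{\Psi_\Omega}\big(v^t-\tfrac{g}{2b}\big)\big\|_2 .$$

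*Remark.* The pseudocode of [1] prints "argmin" in the selection step, whereas its text asks for the most correlated atom. We follow the text; Example 1 applies to either reading. Block selection amounts to sorting when the dictionaries are orthonormal, but it can be expensive in general.

## 3. THEORETICAL ANALYSIS OF UNMIXMP

We use the restricted strong convexity and smoothness condition of [1].

**Definition 1** ($(p,q)$-RSC/RSS). The loss satisfies $(p,q)$-RSC/RSS with constants $0<a\le b$ if, for all $w,w'\in\mathcal S_{p,q}$,

$$a\|w'-w\|^2\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le b\|w'-w\|^2. \tag{3}$$

We put $\kappa=b/a$. Under (3), Step 3 has a unique solution whenever $V_{t+1}\subset\mathcal S_{p,q}$.

Theorem 1 of [1] assumes $(2k,2s)$-RSC/RSS with $1<\kappa<\frac{1+\sqrt5}2$. For Algorithm 1 and a solution $w^*$ of (2), it claims

$$\|w^{t+1}-w^*\|_+\le\eta^t\|w^0-w^*\|_++C\sigma\Big(\sqrt{\tfrac km}+\sqrt{\tfrac sm}\Big),\qquad\eta=\sqrt{\kappa(\kappa-1)}, \tag{4}$$

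where $C$ depends only on $a$ and $b$.

In our results $p\ge k$ and $q\ge s$, and $w^*$ may be *any* point of $\mathcal S_{k,s}$. Noise enters through

$$\xi=\xi(w^*)=\max\big\{|\langle\nabla f(w^*),z\rangle| : z\in\mathcal S_{p+k,q+s},\ \|z\|\le1\big\}.$$

If $e=0$, the true pair $w^\circ=(u^\circ,v^\circ)$ has zero gradient. Then $\xi(w^\circ)=0$, and by (3) $w^\circ$ is the unique solution of (2).

**Theorem 1** (Convergence of Algorithm 1). *Assume $(p,q)$-RSC/RSS. Let $\theta\in(0,1]$ satisfy $\|\Phi x\|_2^2\ge\theta\|x\|_2^2$ for all $(p+k)$-sparse $x$, and $\|\Psi x\|_2^2\ge\theta\|x\|_2^2$ for all $(q+s)$-sparse $x$. Put $K=\kappa r/\theta$. For every $t\le\min(p,q)$,*

$$\|w^t-w^*\|\le\sqrt\kappa\,\Big(1-\frac1K\Big)^{t/2}\|w^0-w^*\|+\frac\xi a. \tag{5}$$

*If also $t\ge4K$, then*

$$f(w^t)\le f(w^*)\qquad\text{and}\qquad\|w^t-w^*\|\le\xi/a. \tag{6}$$

Without noise, (6) is exact recovery. Orthonormal dictionaries have $\theta=1$, and for them a restricted isometry of order $O(r)$ suffices. Indeed, suppose that $0<l_1\le h'\le l_2$, put $T=\lceil12r\,l_2/l_1\rceil$, and assume

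$$\tfrac12\|w\|^2\le\tfrac1m\|A(u+v)\|_2^2\le\tfrac32\|w\|^2\quad\text{on }\mathcal S_{2T,2T}.$$

Taylor's formula gives $(T,T)$-RSC/RSS with $a=l_1/4$ and $b=3l_2/4$. Hence (6) holds at $t=T$.

**Theorem 2** (Convergence of Algorithm 2). *Let the dictionaries be arbitrary, and assume (3) with $(p,q)=(k,s)$ and $\kappa\le1.7$. Put $\rho=\sqrt{\kappa-1}$. For every $t\ge0$,*

$$\|w^{t+1}-w^*\|_+\le\rho^t\|w^0-w^*\|_++\frac{\sqrt2\,\xi}{a(1-\rho)}. \tag{7}$$

The hypotheses of (4) imply those of Theorem 2, and $\rho\le\eta$. Without noise, Algorithm 2 therefore satisfies (4) exactly as written.

**Theorem 3** (Noise level). *Assume $(p,q)$-RSC/RSS and $\|A(u+v)\|_2\le L\sqrt m\,\|w\|$ on $\mathcal S_{p+k,q+s}$. Put $\nu=\min(p+q+r,\,n)$. With probability at least $1-\delta$,*

$$\xi(w^\circ)\le\bar\xi:=2L\sigma\sqrt{\frac{\nu\log(5n/\nu)+\log(1/\delta)}m}.$$

*On this event, for every solution $w^*$ of (2), the bounds (5)–(7) hold under their respective hypotheses with $\xi$ replaced by $(2+\sqrt\kappa)\bar\xi$.*

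The proofs use two lemmas. The first turns a bound on the loss into a bound on the error.

**Lemma 1** (From loss to error). *Assume (3). If $w\in\mathcal S_{p,q}$, $D\ge0$ and $f(w)-f(w^*)\le aD^2+\xi D$, then $\|w-w^*\|\le D+\xi/a$.*

*Proof.* Put $x=\|w-w^*\|$. By (3), $ax^2-\xi x\le f(w)-f(w^*)\le aD^2+\xi D$. Thus $a(x-D)(x+D)\le\xi(x+D)$, which gives the claim. ∎

For the second lemma, write $w^*=\sum_{i\in I}\pm c_id_i$ with $c_i>0$, using at most $k$ atoms $d_i$ of $\Phi$ and at most $s$ of $\Psi$. Define

$$E_t=f(w^t)-f(w^*),\qquad\lambda_t=\max_{\text{atoms }d}|\langle\nabla f(w^t),d\rangle|,\qquad F(\tau)=\sum_{i\in I}c_i\,(\tau-a\theta c_i)_+ .$$

The function $F$ is nondecreasing, and $F(0)=0$.

**Lemma 2** (Selection and update steps). *In the setting of Theorem 1, for $t<\min(p,q)$,*

$$\frac{\lambda_t^2}{4b}\le E_t-E_{t+1}\qquad\text{and}\qquad E_t\le F(\lambda_t). \tag{8}$$

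*Proof.* One of the two selected atoms, say $d$, attains $\lambda_t$. For every real $\alpha$, the point $w^t+\alpha d$ lies in $V_{t+1}\subset\mathcal S_{p,q}$. Hence

$$f(w^{t+1})\le f(w^t+\alpha d)\le f(w^t)+\alpha\langle\nabla f(w^t),d\rangle+b\alpha^2.$$

Minimizing over $\alpha$ gives the first inequality.

Let $J\subset I$ index the atoms of $w^*$ not selected in the first $t$ iterations. By Step 3, $\nabla f(w^t)$ is orthogonal to every atom selected in those iterations, and hence to $w^t$. Also, $w^*-w^t$ has an expansion in at most $p+k$ atoms of $\Phi$ and $q+s$ atoms of $\Psi$, with coefficients $\pm c_i$ on $J$. The lower bound in (3) therefore gives

$$E_t\le\langle\nabla f(w^t),w^t-w^*\rangle-a\|w^t-w^*\|^2\le\sum_{i\in J}\big(\lambda_tc_i-a\theta c_i^2\big)\le F(\lambda_t).\qquad∎$$

**Proof of Theorem 1.** We begin with (6). Suppose that $1\le T\le\min(p,q)$ and $E_T>0$. By (8), $F(\lambda_t)\ge E_t\ge E_T>0$ for all $t<T$, so each such $\lambda_t$ is positive. For every $\tau>0$,

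$$\sum_{t<T:\ \lambda_t\le\tau}\frac{\lambda_t^2}{4b}\ \le\ F(\tau), \tag{9}$$

with strict inequality when the sum is nonempty. Indeed, if $j$ is the first index in the sum, then (8) bounds the sum by $E_j-E_T<F(\lambda_j)\le F(\tau)$.

Integrate (9) against $2\tau^{-3}\,d\tau$. For all $\lambda,c>0$,

$$\int_\lambda^\infty\lambda^2\,\frac{2\,d\tau}{\tau^3}=1,\qquad\int_{a\theta c}^\infty c\,(\tau-a\theta c)\,\frac{2\,d\tau}{\tau^3}=\frac1{a\theta}.$$

So each iteration contributes $1/(4b)$ on the left, and each atom of $w^*$ contributes $1/(a\theta)$ on the right, whatever its coefficient. We obtain $T/(4b)<r/(a\theta)$, that is, $T<4K$. Consequently $E_t\le0$ for $t\ge4K$, and Lemma 1 with $D=0$ gives (6).

For (5), note that each term of $F(\tau)$ is at most $\tau^2/(4a\theta)$. Then (8) gives $E_t\le K(E_t-E_{t+1})$. With $R=\|w^*\|$ and $\beta=(1-1/K)^t$, it follows from this and (3) that

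$$E_t\le\beta E_0\le\beta(bR^2+\xi R).$$

Apply Lemma 1 with $D=\sqrt{\kappa\beta}\,R\ge\beta R$. ∎

*Remark.* The proof applies to any differentiable loss, and to a single dictionary. For OMP, the proof of (6) uses smoothness only along one coordinate, and convexity only for $(k+T)$-sparse differences. In the notation of [3], these constants are $\rho_+(1)$ and $\rho_-(k+T)$. Thus $T$ steps of OMP, started from the empty support, attain a loss no larger than that of any $k$-sparse vector as soon as

$$T\ge4k\,\frac{\rho_+(1)}{\rho_-(k+T)}.$$

This removes both the factor $\ln(20\rho_+(k)/\rho_-)$ and the additive error in the loss from [3, Theorem 2.1].

**Proof of Theorem 2.** Put $Q(z)=f(w^t)+\langle\nabla f(w^t),z-w^t\rangle+b\|z-w^t\|^2$. Block selection ensures that $V_{t+1}$ contains a point $\hat w$ of $\mathcal S_{k,s}$ nearest to $w^t-\nabla f(w^t)/(2b)$. Completing the square shows that $\hat w$ minimizes $Q$ over $\mathcal S_{k,s}$. By (3), every $z\in\mathcal S_{k,s}$ satisfies

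$$f(w^{t+1})\le f(\hat w)\le Q(\hat w)\le Q(z)\le f(z)+(b-a)\|z-w^t\|^2. \tag{10}$$

Taking $z=w^*$ and applying Lemma 1 gives

$$\|w^{t+1}-w^*\|\le\rho\|w^t-w^*\|+\xi/a.$$

For the first iteration, take instead $z=\frac23w^*$, and put $R=\|w^*\|$. By (3), $f(z)-f(w^*)\le\xi R/3+bR^2/9$. Since $\kappa\le1.7$, (10) yields

$$f(w^1)-f(w^*)\le\frac{5b-4a}9R^2+\frac{\xi R}3\le\frac{aR^2}2+\frac{\xi R}{\sqrt2}.$$

Lemma 1 gives $\|w^1-w^*\|\le R/\sqrt2+\xi/a$. Iterating from there,

$$\|w^{t+1}-w^*\|\le\frac{\rho^tR}{\sqrt2}+\frac{\xi}{a(1-\rho)}.$$

Multiply by $\sqrt2$ and use $R\le\|w^0-w^*\|_+$. ∎

**Proof of Theorem 3.** The set $\mathcal S_{p+k,q+s}$ is a union of at most $\sum_{j\le\nu}\binom nj\le(3n/\nu)^\nu$ subspaces $V$, each of dimension at most $\nu$. Fix one, and let $W=\{A(u+v):(u,v)\in V\}$. For $z=(u,v)\in V$ with $\|z\|\le1$,

$$|\langle\nabla f(w^\circ),z\rangle|=\tfrac1m|\langle e,A(u+v)\rangle|\le\tfrac L{\sqrt m}\|\mathcal P_We\|_2 .$$

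Since $\mathbb E\exp(\chi^2_\nu/4)=2^{\nu/2}$, Markov's inequality gives

$$\Pr\big(\|\mathcal P_We\|_2^2>4\sigma^2x\big)\le2^{\nu/2}\exp(-x).$$

A union bound with $x=\nu\log(5n/\nu)+\log(1/\delta)$ proves the first claim.

A solution $w^*$ of (2) satisfies $f(w^*)\le f(w^\circ)$. Lemma 1, with reference point $w^\circ$, gives $\|w^*-w^\circ\|\le\bar\xi/a$. Now apply the error bounds (5)–(7) to $w^\circ$, and use the triangle inequality on both sides. This adds at most $(1+\sqrt\kappa)\bar\xi/a$ in (5) and (6), and at most $2\sqrt2\,\bar\xi/a$ in (7). The second claim follows. ∎

## 4. COUNTEREXAMPLES

All four examples concern Algorithm 1 and use $h(x)=x$. The first three are noiseless.

**Example 1: the claim (4) is false.** Take $m=N=10$, $k=4$, $s=1$ and $A=\sqrt{10}\operatorname{diag}(1,\dots,1,\sqrt{1.2})$. Let $\Phi$ consist of the first eight standard basis vectors, and $\Psi$ of the last two. Then (3) holds at every order with $a=0.5$ and $b=0.6$. Thus $\kappa=1.2$ and $\eta=\sqrt{0.24}$.

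Let $u^\circ=k^{-1/2}\sum_{i\le k}\phi_i$ and $v^\circ=0$. Since $u^t$ uses at most $t$ atoms,

$$\|u^t-u^\circ\|_2\ge\sqrt{1-t/k}\qquad(t\le k). \tag{11}$$

At $t=1$, (4) would give $\sqrt{0.5}\le\sqrt{0.24}$. The faulty step in [1] is its Lemma 2, which at $t=0$ would give $\sqrt{0.75}\le\sqrt{0.2}$.

The bound (11) does not depend on $A$, on $h$ or on the selection rule. For orthonormal $\Phi$, this signal therefore violates (4) in every measurement model satisfying its hypotheses, compressive or not, once $k>2/(1-\eta^2)$. By symmetry in $k$ and $s$, it also shows that the order $r$ of the iteration count in Theorem 1 is optimal.

**Example 2: order $(2k,2s)$ does not ensure recovery.** We use a Hadamard version of the Dirac comb [13]. Let $k>\ell>16$ be powers of two, and take $s=1$, $m=N=k\ell$ and $A=\sqrt N I$. Let $\Phi$ be the identity and $\Psi=H_k\otimes H_\ell$, where $H_k$ and $H_\ell$ are orthonormal Sylvester–Hadamard matrices.

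All entries of $\Psi$ are $\pm N^{-1/2}$, so $|\langle u,v\rangle|\le4\ell^{-1/2}\|u\|_2\|v\|_2$ on $\mathcal S_{4k,4}$. Hence $(2k,2s)$-RSC/RSS holds with constants $\frac12(1\pm4\ell^{-1/2})$, and $\kappa\to1$ as $\ell\to\infty$.

Let $J$ index the first $\ell$ columns of $\Psi$. The columns of $H_\ell$ sum to $(\sqrt\ell,0,\dots,0)^T$. So there is a set $I$ of $k$ indices with

$$x:=\ell^{-1/2}\sum_{j\in J}\psi_j=k^{-1/2}\sum_{i\in I}\phi_i,\qquad\langle\phi_i,\psi_j\rangle=N^{-1/2}\ \text{ on }I\times J.$$

Take $w^\circ=(x,0)$. Suppose that after $t\le\ell$ iterations, $\Omega_u\subset I$ and $\Omega_v\subset J$ each have $t$ elements. These atoms are linearly independent because $t<\sqrt N$. The normal equations give

$$u^t=\frac\alpha{\sqrt k}\sum_{i\in\Omega_u}\phi_i,\qquad v^t=\frac\beta{\sqrt\ell}\sum_{j\in\Omega_v}\psi_j,\qquad\alpha=1-\frac{\beta t}\ell,\quad\beta=1-\frac{\alpha t}k.$$

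For $0<t<\ell$, both $\alpha$ and $\beta$ lie in $(0,1)$. The residual $x-u^t-v^t$ has correlation $\alpha/\sqrt k$ with each unselected $\phi_i$, $i\in I$. For $i\notin I$, the atom $\phi_i$ is orthogonal to $\sum_{j\in J}\psi_j$, so the correlation has magnitude at most $\beta(1-t/\ell)/\sqrt k<\alpha/\sqrt k$. The same argument applies to $\Psi$. Thus the next two atoms are new elements of $I$ and $J$. This also holds at $t=0$, where all other correlations vanish.

At $t=\ell$ we get $\alpha=0$ and $\beta=1$. The algorithm has arrived at $(0,x)$, a global minimizer of $f$ with zero gradient. It has assigned the whole signal to the wrong component.

**Example 3: a dictionary condition is needed.** Take $m=N$ and $A=\sqrt NI$. Let $z_0,\dots,z_\ell$ be orthonormal, and put $x=\ell^{-1/2}\sum_{i\ge1}z_i$. Let $\Phi$ consist of $z_1,\dots,z_\ell$ and the two atoms $\sqrt{1-\varepsilon^2}\,z_0\pm\varepsilon x$, where $0<\varepsilon<\ell^{-1/2}$. Let $\Psi$ be orthogonal to $\Phi$.

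Then $\kappa=1$ at every order, and $x$ is 2-sparse in $\Phi$. For $w^\circ=(x,0)$, each unselected $z_i$ has correlation $\ell^{-1/2}$ with the residual, while the two extra atoms have correlation at most $\varepsilon$. Recovery takes $\ell$ iterations, and $\ell$ is arbitrary.

**Example 4: the logarithm is needed.** Take $m=N$ even, $A=\sqrt NI$, $k=s=1$ and $w^\circ=0$. Let $\Phi$ and $\Psi$ be the two halves of the standard basis, so that (3) holds with $a=0.5$ and $b=0.6$.

The solution $w^*$ of (2) keeps the entry of $e/\sqrt N$ of largest magnitude in each half, and $w^2$ keeps the two largest. As $N\to\infty$, each of these four entries has magnitude $(1+o(1))\sigma\sqrt{2\log N/m}$ in probability. At $t=1$, (4) forces $C\ge(1-\eta-o(1))\sqrt{2\log N}$.

## 5. CONCLUSION

UnmixMP does not converge at the rate stated in [1], although block selection does. Under the hypotheses of Theorem 1, the original algorithm reaches the noise level after $\lceil4\kappa(k+s)/\theta\rceil$ iterations. One integral gives this count, for unmixing and for ordinary OMP alike. We have not determined the best constant in place of 4, or the smallest order of RSC/RSS that suffices.
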